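# Heat versus Communication: The Exact Cost of Splitting a Computation between Two Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer built from modules dissipates heat beyond Landauer's bound whenever one module destroys information that is correlated with another. Communication can prevent this loss. For any stochastic computation on finite alphabets shared by two modules, we find the least dissipation at every communication rate. The result holds in the limit of many independent instances and vanishing error, with arbitrary quasistatic gates inside each module and single bits passed or read between them. It is an optimization over conversations, of any finite length, about one instance: the dissipation is the correlation that the task destroys, plus what the modules learn, minus what they cooperatively forget. Three consequences follow. A deterministic computation that keeps its inputs can be made dissipationless with no increase in communication rate. A computation and its time reverse need the same rate to be dissipationless. Finally, reversibility can be exponentially expensive. Copying a $\log_2N$-bit word between two random $N$-word memories and clearing its address takes at most $2\log_2N$ bits of communication, yet at rates $4\log_2N\le R\le N$ its least dissipation is $\log_2(N/R)$ Landauer units, to within four.

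## I. Introduction

Landauer's principle prices a computation by its endpoints: the work required is at least $k_BT\ln2$ times the drop in Shannon entropy from input to output [1]. Reaching this price generally takes control of all the data at once. Real computers consist of parts joined by narrow links, and no part has that control.

Boyd, Mandal, and Crutchfield identified the penalty [2]. An operation confined to one subsystem dissipates whatever mutual information it destroys between that subsystem and the rest. They also showed that design can remove this *modularity dissipation* in two tasks. A predictive memory suffices for extracting a pattern and a retrodictive memory for generating one. They left open how to minimize the dissipation of an arbitrary computation.

Later work characterized efficient generators [3, 4], optimized online agents whose memory is a function of the past [5], and analyzed circuits [6, 7]. These results concern particular tasks, wirings, or kinds of memory. Here we fix only the amount of information that may cross the boundary between two modules. We then minimize over all implementations, for an arbitrary joint distribution of inputs and outputs. Since any circuit can be cut in two, the answer also gives lower bounds for architectures with many modules.

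The closest precedents are in information theory. When heat is ignored, the communication rate needed to compute a function was found by Ma and Ishwar [8] and by Braverman and Rao [9]. Yassaee, Gohari, and Aref solved the stochastic case [10], and we use their coding technique. Recovering work from a correlated pair is closely related to rate-limited purity distillation [11] and key agreement [12, 13]. Laurière and Touchette separated learning from forgetting in quantum and logically reversible protocols [14]. In their setting, leftover registers are discarded for free. In ours, clearing those registers is the source of the heat, so a protocol must be optimized in both directions of time at once.

Section II defines the machines. Section III gives the main result, the full trade-off between heat and communication. Section IV specializes it to zero dissipation, where prediction and retrodiction turn out to be two halves of one condition. Section V shows that satisfying this condition can require exponentially more communication than the computation itself. The longer proofs are in the appendices.

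## II. Isolated versus Communicating Modules

Call the modules Alice and Bob. A *computation* is a distribution $p(x,y,x',y')$ on finite alphabets. Alice must replace her input $X$ by $X'$, and Bob his input $Y$ by $Y'$. Write
$$Z=(X,Y,X',Y'),\qquad \bar X=(X,X'),\qquad \bar Y=(Y,Y').$$
Logarithms are base 2. Work is measured in units of $k_BT\ln 2$ and entropy production in units of $k_B\ln2$.

A *machine* for $n$ instances starts with $n$ independent input pairs $(X^n,Y^n)$ and any finite number of blank, finite registers. All register states have equal energy. The machine executes a fixed finite list of steps of three kinds.

1. A *local gate* applies any Markov channel to some of one module's registers.
2. A *read* is a gate that also depends on one bit of the other module, which it leaves unchanged.
3. A *pass* hands a one-bit register to the other module.

Reads and passes are *exchanges*, and $C$ denotes their total number. A read is the coupling used in measurement and feedback. A pass is the coupling provided by a moving tape or ratchet.

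Following Ref. [2], each gate is charged the least work with which it can be run quasistatically:
$$W=H[\text{its registers before}]-H[\text{its registers after}].\tag{1}$$
For a read, these registers include the control bit. Passes cost no work. At the end, everything except the outputs must be blank. The dissipation is the work in excess of Landauer's bound,
$$\Sigma=\sum_{\text{gates}}W-\big(H[X^n,Y^n]-H[X'^n,Y'^n]\big),\tag{2}$$
which is the sum of the steps' modularity dissipations.

A pair $(R,\sigma)$ is *achievable* if, for every $\epsilon>0$, some machine for some $n$ has $C\le n(R+\epsilon)$ and $\Sigma\le n(\sigma+\epsilon)$, and produces $Z^n$ within total variation distance $\epsilon$ of $p^{\otimes n}$. Let $\sigma(R)$ be the least achievable dissipation at rate $R$, or $\infty$ if there is none. Lower bounds on $\sigma(R)$ apply in particular to exact machines for a single instance.

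If $p$ can be performed by isolated modules, Ref. [2] gives the dissipation
$$\Delta=I[X;Y]-I[X';Y'].\tag{3}$$
With enough exchanges, the modules can gather all the data in one place and dissipate nothing. We now find the curve between these limits.

## III. Conversations: Learning and Forgetting

A *conversation* about one instance is a finite sequence of finite-valued messages $\Pi=(\Pi_1,\dots,\Pi_r)$. Each message has a fixed speaker, who draws it from a distribution depending on its own input and the earlier messages. Afterward, Alice draws $X'$ given $(X,\Pi)$, and Bob independently draws $Y'$ given $(Y,\Pi)$. The joint law factors as
$$P(z,\pi)=p(x,y)\,\alpha_\pi(\bar x)\,\beta_\pi(\bar y).\tag{4}$$
Letting the modules keep private random bits yields no additional laws. Given a module's input and the messages so far, its private bits are independent of everything the other module holds.

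Both modules end up holding $\Pi$, and both copies must be cleared. An *unwinding* is a sequence $V_1,\dots,V_s$ of functions of $\Pi$ that together determine $\Pi$. Each piece is assigned a speaker and a listener, with no Markov condition imposed. The pieces will be cleared last to first. For each one, the listener cancels its copy against the speaker's, and the speaker then erases the remaining copy.

A *design* for $p$ is a conversation that produces $Z\sim p$ exactly, together with an unwinding. Let $S_i$ and $L_i$ be the inputs of the speaker and listener of $\Pi_i$. Let $S'_i$ and $L'_i$ be the outputs of the speaker and listener of $V_i$. The information *learned* and the information *forgotten* are
$$\Lambda=\sum_{i}I[\Pi_i;Z|L_i,\Pi_{<i}],\qquad \Phi=\sum_{i}I[V_i;Z|L'_i,V_{<i}].\tag{5}$$

**Theorem 1.** *For every computation $p$ on finite alphabets, the achievable set is the closure of the set of pairs $(R,\sigma)$ for which some design satisfies*
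$$R\ge\Lambda,\qquad \sigma\ge\Delta+\Lambda-\min\{R,\Phi\}.\tag{6}$$

Appendix B constructs the machines, and App. C shows that no machine does better.

Equation (6) is a balance sheet for correlation. Learning adds $\Lambda$ to the correlation that must eventually be removed. Cooperative forgetting removes up to $\Phi$ of it, at one exchange per bit. Whatever is neither forgotten nor left in the outputs becomes heat.

The same $R$ exchanges pay for both learning and forgetting. Suppose Bob must learn Alice's bit $c$, while Alice must clear her copy of a shared bit $u$. She replaces $u$ by $u\oplus c$ and passes that register. Bob adds his own $u$ to it and obtains $c$. Suppose instead that Bob must clear his copy of $u$. Then Alice displays $u\oplus c$, and Bob reads it and adds it to that copy, which becomes $c$. Either way, one exchange does both jobs. The first trick is a classical form of Harrow and Shor's splitting of a transmitted qubit into a coherent copy and a coherent erasure [15].

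A second form of the theorem is often more convenient. Define
$$J=I[\Pi;Z]+I[X;Y|\Pi],$$
$$D=\sum_iI[V_i;L'_i|S'_i,V_{<i}]+I[X;Y|\Pi]-I[X';Y'|\Pi].\tag{7}$$
Appendix A shows that $\Lambda=J-I[X;Y]$ and $D=\Delta+\Lambda-\Phi$. So Eq. (6) is equivalent to
$$R\ge J-I[X;Y],\qquad R+\sigma\ge J-I[X';Y'],\qquad \sigma\ge D.\tag{8}$$
It also shows that
$$D=\min_Q D_{\rm KL}(P\,\|\,Q).\tag{9}$$
Here $Q$ ranges over *retrodictive* laws. In such a law, the modules start from outputs drawn from $p(x',y')$, generate $V_1,\dots,V_s$ as a true conversation with the assigned speakers, and then guess their own inputs locally.

Known results appear at the edges. For a computation that isolated modules can perform, $\sigma(0)=\Delta$, as in Eq. (3). If heat is ignored, the least rate is $R_{\min}=\inf\Lambda$. This is the total rate of Ref. [10] with no shared randomness and no limit on rounds.

## IV. Predictive and Retrodictive Designs

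By Eq. (9), $D$ vanishes exactly when the same record can be produced in two ways: forward from the inputs, letting each module predict its output, and backward from the outputs, letting each retrodict its input. Extractors and generators each display one of these requirements [2]. A general computation must meet both.

Let $R_{\rm rev}$ be the least rate with $\sigma(R)=0$. It is finite, since announcing all of $Z$ gives a design with $D=0$. Let $p^\dagger$ be the time-reversed computation, which has the same joint distribution with inputs and outputs interchanged.

**Theorem 2.** *For every computation $p$ on finite alphabets:*

*(a)* $R_{\rm rev}=\lim_{\delta\downarrow0}\inf\{J:D\le\delta\}-\min\{I[X;Y],I[X';Y']\}$, *where the infimum is over designs.*

*(b)* $R_{\rm rev}(p)=R_{\rm rev}(p^\dagger)$.

*(c) If $X'=(X,f(X,Y))$ and $Y'=(Y,g(X,Y))$ for deterministic functions $f$ and $g$, then $R_{\rm rev}=R_{\min}$.*

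Part (a) is Eq. (8) at $\sigma=0$. Part (b) is proved in App. D. For part (c), take any conversation for $p$ and set $V_i=\Pi_i$, with the same speakers. The modules can repeat this conversation from their outputs, so $Q=P$ is allowed and $D=0$. Data processing gives $\Delta\le0$. Hence $\Phi=\Delta+\Lambda\le\Lambda$, and $(\Lambda,0)$ is achievable.

Bennett's method clears a computation's history by running it backward [16], which doubles the communication. Part (c) shows that this overhead disappears over many instances.

To illustrate part (b), compare erasing a correlated pair with generating it. With heat ignored, erasure needs no communication, while generation needs Wyner's common information [17]. Without dissipation, both need
$$R_{\rm rev}=\lim_{\delta\downarrow0}\inf\{I[\Pi;X,Y]:I[X;Y|\Pi]\le\delta\},$$
where $\Pi$ is a conversation about the pair. This is Tyagi's interactive common information [12], with conditional independence imposed only in the limit.

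## V. Remote Writing

Things change when a computation discards its input. Let $N=2^a$ with $a\ge4$. Alice holds a memory $E$ of $N$ words, each of $a$ bits, and an address $A$. Bob holds a memory $F$ of the same size. All input bits are independent and uniform. A *remote write* copies $E_A$ into position $A$ of Bob's memory and clears the address. Thus $X=(A,E)$, $Y=F$, $X'=E$, and $Y'=F'$, the updated memory.

Alice can simply send $A$ and $E_A$, so $R_{\min}\le2\log N$. The difficulty lies in clearing the address. The two outputs together nearly determine it, since they agree at $A$ and at few other places. Either output alone says nothing about it.

**Theorem 3.** *For the remote write,*
$$\sigma(R)\ge\log(N/R)-4\quad\text{for all }R\ge1,\tag{10}$$
$$\sigma(R)\le\log(N/R)+4\quad\text{for }4\log N\le R\le N.\tag{11}$$
*Moreover, $N/16\le R_{\rm rev}\le4N+2\log N$.*

Appendix E gives the proof. Up to an additive constant, each unit of heat saved doubles the communication.

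Overwriting is not the cause. If Bob also keeps the old word, the Landauer cost of the whole operation is at most one unit. Equation (10) still holds, because that word is independent of the other outputs and could be erased afterward without dissipation.

The bound also constrains information ratchets. Place $(A,E)$ on the left of a tape and $F$ on the right. If heat is ignored, one sweep with $O(\log N)$ bits of memory performs the write. Now take any ratchet with $M$ bits of memory that follows a prescribed route, performs the write exactly, and ends blank. Each crossing of the midpoint makes $M$ passes. To dissipate at most $\sigma$, it therefore needs
$$M\times(\text{number of crossings})\ge N/2^{\sigma+4}.$$

For independent inputs, an exponential overhead is always enough to make the dissipation small.

**Proposition 4.** *Suppose $X$ and $Y$ are independent, and a conversation with at most $2^c$ possible records performs $p$ exactly, where $c$ is an integer. Then for every integer $k\ge1$,*
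$$\sigma\big(c+2^c\log[e(k+2)]\big)\le\log(1+1/k).$$

To see this, let Alice also announce the vector $U$ with entries $\lceil k2^cP(\pi|X')\rceil$. Its entries sum to at most $(k+1)2^c$, so it takes at most $\binom{(k+2)2^c}{2^c}\le[e(k+2)]^{2^c}$ values. This bounds $\Lambda\le H[\Pi,U]$ by the stated rate. Take $V_1=U$, spoken by Alice, and $V_2=\Pi$, spoken by Bob. The modules are independent given the record, so
$$D=I[\Pi;X'|Y',U]\le I[\Pi;X'|U]\le\log(1+1/k).$$
The last step holds because $P(\pi|X')$ is at most $1+1/k$ times the corresponding entry of $U$ after normalization. Finally, $\Delta\le0$ gives $\Phi\le\Lambda$, so $(\Lambda,D)$ is achievable.

## VI. Conclusion

For two modules, the modularity dissipation that design cannot remove is given by Eq. (6). It vanishes when the modules' record can be generated from either end of the computation within the available communication. This costs nothing extra for deterministic computations that keep their inputs, and exponentially more for a simple memory write.

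The result has limits. We placed no bound on the size or duration of local gates, and such bounds can only increase dissipation. Conversations may be arbitrarily long, so Theorem 1 does not by itself give an algorithm for $\sigma(R)$. The exact formula also uses both kinds of exchange. If only one kind is available, the theorem fixes the rate within a factor of two, since two passes simulate a read and two reads simulate a pass. The exact trade-off for three or more modules remains open.

## Appendix A: Information Bookkeeping

The chain rule gives, for any variables,
$$I[S;L|U,G]-I[S;L|G]=I[U;L|S,G]-I[U;L|G].\tag{A1}$$
Apply this to each message, for which $I[\Pi_i;L_i|S_i,\Pi_{<i}]=0$, and sum:
$$\sum_iI[\Pi_i;L_i|\Pi_{<i}]=I[X;Y]-I[X;Y|\Pi].$$
Since $L_i$ is part of $Z$, $\Lambda$ equals $I[\Pi;Z]$ minus this sum. Hence $\Lambda=J-I[X;Y]$.

The outputs are drawn locally, so $I[\bar X;\bar Y|\Pi]=I[X;Y|\Pi]$. It follows that
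$$J=H[Z]-H[\bar X|\bar Y,\Pi]-H[\bar Y|\bar X,\Pi].\tag{A2}$$
Now define
$$\Psi=\sum_iI[V_i;L'_i|V_{<i}]+I[\bar X;\bar Y|\Pi].\tag{A3}$$
The chain rule, and Eq. (A1) summed over the pieces $V_i$, give respectively
$$\Phi=J-\Psi,\qquad D=\Psi-I[X';Y'].\tag{A4}$$
Thus $D=\Delta+\Lambda-\Phi$.

For Eq. (9), a retrodictive law has the form
$$Q=p(x',y')\prod_iQ(v_i|s'_i,v_{<i})\;Q(x|x',v)\,Q(y|y',v).$$
The best choice for each factor is the corresponding conditional of $P$. The minimum divergence is then
$$\sum_iI[V_i;L'_i|S'_i,V_{<i}]+H[X|X',\Pi]+H[Y|Y',\Pi]-H[X,Y|X',Y',\Pi].$$
The last three terms equal $I[\bar X;\bar Y|\Pi]-I[X';Y'|\Pi]$, so this is $D$.

## Appendix B: Machines That Attain the Trade-off

Fix a design, a rate $R\ge\Lambda$, and a small $\delta>0$. We first process a block of $n$ instances using a shared random key. We then recycle the key and overlap successive blocks. Here $o(\cdot)$ refers to $n\to\infty$.

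### 1. Labels

We use the following random binning result (Ref. [10], Theorem 3 and Lemma 1, for a single source). Let $(U,G,G')^n$ be IID on finite alphabets. Suppose $\kappa+\gamma>H[U|G']$, and either $\kappa<H[U|G]$ or $\kappa=0$. Then there are functions $K(U^n)$ and $M(U^n)$, of $n\kappa+O(1)$ and $n\gamma+O(1)$ bits, with two properties.

- $K$ is uniform and independent of $G^n$, up to total variation $o(1)$.
- $U^n$ can be decoded from $(K,M,G'^n)$ with error probability $o(1)$.

Apply this to $U=\Pi_i$, $G=(Z,\Pi_{<i})$, and $G'=(L_i,\Pi_{<i})$, with
$$\kappa=(1-\delta)H[U|G],\qquad \gamma=H[U|G']-\kappa+\delta.$$
Call the labels $K_i$ and $M_i$. In the same way, $U=V_i$, $G=(Z,V_{<i})$, and $G'=(L'_i,V_{<i})$ give labels $K'_i$ and $M'_i$.

The $M_i$ have total length $n(\Lambda+O(\delta))$, and the $M'_i$ have total length $n(\Phi+O(\delta))$. The keys $K=(K_i)_i$ and $K'=(K'_i)_i$ each have length $n(1-\delta)H[\Pi|Z]+O(1)$. Move $O(1)$ bits from keys to messages so that these two lengths agree.

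### 2. One block

To *copy* a bit is to give the other module a duplicate. To *uncopy* a shared bit is to clear one duplicate by adding the other to it. Assume both modules hold a uniform key $K$, independent of the inputs.

The *forward phase* has rounds $i=1,\dots,r$:

1. The speaker replaces $K_i$ by $\Pi_i^n$, drawn from its conditional law given $(S_i^n,\Pi^n_{<i},K_i)$.
2. The speaker computes $M_i$, copies it to the listener, and uncomputes its own $M_i$.
3. The listener uses $(L_i^n,\Pi^n_{<i})$ to replace $(K_i,M_i)$ by the decoded $\Pi_i^n$.

Each module then replaces its inputs by outputs, using its copy of $\Pi^n$, and relabels $\Pi^n$ as $V^n$.

The *backward phase* has rounds $i=s,\dots,1$:

1. The listener replaces $V_i^n$ by $(K'_i,M'_i)$, in a gate whose registers include $(L_i'^n,V^n_{<i})$.
2. The speaker computes $M'_i$, the listener's $M'_i$ is uncopied, and the speaker uncomputes its own.
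3. The speaker replaces $V^n_i$ by $K'_i$, in a gate whose registers include $(S_i'^n,V^n_{<i})$.

After $\lfloor nR\rfloor$ uncopies, listeners instead erase the remaining bits of the $M'_i$ locally, with one gate per round. This costs at most one unit per bit.

Compare this with the *ideal run*, in which $(Z^n,\Pi^n)$ is IID and every register holds its intended function of these variables. In the ideal run, $K_i$ is nearly uniform and independent of $(X^n,Y^n,\Pi^n_{<i})$. Given those variables and $K_i$, the sequence $\Pi^n_i$ has exactly the law used by the speaker. Decoding fails with probability $o(1)$. By induction over rounds, the actual and ideal runs differ by $o(1)$ in total variation.

The modules finish by sharing $K'$. Each $K'_i$ is nearly uniform and independent of $(Z^n,V^n_{<i})$, which determines $K'_{<i}$. So $K'$ is nearly uniform and independent of $Z^n$.

Next we add up the work. Copies, uncopies, and the computing and uncomputing of labels are permutations, which cost nothing. The other gates are bounded in number and act on $O(n)$ bits. By continuity of entropy, their work can be evaluated in the ideal run with error $o(n)$. The listeners' encoding and decoding gates cost $o(n)$ by Fano's inequality. The key lengths cancel between the two phases. Apart from the local erasures, the work per instance therefore tends to
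$$-\sum_iH[\Pi_i|S_i,\Pi_{<i}]+H[X|\Pi]+H[Y|\Pi]-H[X'|\Pi]-H[Y'|\Pi]+\sum_iH[V_i|S'_i,V_{<i}].$$
The first sum is $H[\Pi|X,Y]$. The last is $H[\Pi|X',Y']+\sum_iI[V_i;L'_i|S'_i,V_{<i}]$. The expression thus equals $H[X,Y]-H[X',Y']+D$.

Including the erasures, the work per instance beyond Landauer's bound is at most
$$D+\max\{\Phi-R,0\}+O(\delta)=\Delta+\Lambda-\min\{R,\Phi\}+O(\delta).$$

### 3. Many blocks

Process $\ell$ blocks in $\ell+1$ stages. Stage $b$ runs the forward phase of block $b$ and the backward phase of block $b-1$. These phases use disjoint registers, so we can align the $j$th copy of one with the $j$th uncopy of the other.

Perform each aligned pair with one exchange, as in Sec. III. Use a pass if the module gaining a bit differs from the module losing one, and a read otherwise. These operations are permutations, and they act as intended whenever the two duplicates agree. An unpaired copy or uncopy takes one read. Each stage thus uses at most $n(R+O(\delta))$ exchanges.

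Block $b+2$ takes as its key the $K'$ left by block $b$. By induction, this key is nearly uniform and independent of the inputs and outputs of the earlier blocks. For fixed $\ell$, the joint law of all the instances is therefore within $o(1)$ of $p^{\otimes n\ell}$.

Creating the first two keys and erasing the last two take $O(n)$ exchanges and work, independently of $\ell$. One final gate per module resets the scratch registers. They are blank with probability $1-o(1)$, so this costs $o(n)$. Letting $n\to\infty$, then $\ell\to\infty$, and then $\delta\to0$ shows that every pair in Eq. (6) is achievable. The achievable set is closed by definition. ∎

## Appendix C: No Machine Does Better

Take a machine for $n$ instances with error at most $\epsilon$.

### 1. Reversing the machine

Let $\Pi$ list the values of the $C$ exchanged bits, each spoken by its owner just before the exchange. This is a conversation about $(X^n,Y^n)$. Let $V$ list the same bits in reverse order, keeping the speaker for a read and switching it for a pass. We obtain a design for the actual law of $Z^n$, and we claim that it satisfies
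$$\Lambda\le C,\qquad\Phi\le C,\qquad D\le\Sigma.\tag{C1}$$
The first two bounds follow from $H[\Pi]\le C$.

The third uses the relative-entropy form of dissipation [18]. Suppose a gate with kernel $\mathcal K(w'|w)$ takes the marginal $\mu$ on its registers to $\mu'$. Define its reverse by
$$\tilde{\mathcal K}(w|w')=\mu(w)\mathcal K(w'|w)/\mu'(w'),$$
and let it act as the identity where $\mu'(w')=0$. The reverse of a local gate is local. The reverse of a read is a read of the same bit, and the reverse of a pass is a pass in the other direction.

Run the reversed steps in reverse order, starting from the machine's final distribution. The log-ratio of forward to reverse path probabilities is
$$\log\frac{\Pr(\text{initial state})}{\Pr(\text{final state})}+\sum_{\text{gates}}\log\frac{\mu'(w')}{\mu(w)}.$$
By Eqs. (1) and (2), its forward average is $\Sigma$. The reverse process, marginalized to $(Z^n,V)$, is a retrodictive law. Data processing and Eq. (9) now give $D\le\Sigma$.

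### 2. Reducing to one instance

For each $j$, construct a design with inputs $(X_j,Y_j)$. Alice samples $(X_{<j},Y_{>j})$ and announces it. She privately samples $X_{>j}$ given $Y_{>j}$, while Bob privately samples $Y_{<j}$ given $X_{<j}$. They simulate the machine and announce every exchanged bit. Alice then announces $X'_{<j}$, and Bob announces $Y'_{>j}$. Their outputs are $X'_j$ and $Y'_j$.

The record is $(\Pi,\bar X_{<j},\bar Y_{>j})$. Take its unwinding to be
$$U_j=(X'_{<j},Y'_{>j}),\quad V_1,\ \dots,\ V_C,\quad X_{<j},\quad Y_{>j}.$$
Alice listens to $U_j$ and $Y_{>j}$, Bob listens to $X_{<j}$, and the $V_i$ keep their listeners. We claim that the resulting quantities $J_j$ and $\Psi_j$ obey
$$\sum_jJ_j\le J+\sum_jH[Z_j]-H[Z^n],\tag{C2}$$
$$\sum_j\Psi_j\le\Psi+\sum_jH[X'_j]-H[X'^n].\tag{C3}$$

Conditioning reduces entropy, so
$$\sum_jH[\bar X_j|\Pi,\bar X_{<j},\bar Y_{\ge j}]\ge H[\bar X^n|\bar Y^n,\Pi].$$
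This inequality, its counterpart for Bob, and Eq. (A2) prove Eq. (C2).

For Eq. (C3) we use Csiszár's sum identity [19], which holds for any two sequences and any conditioning variable $G$:
$$\Gamma(G):=\sum_jI[X'_j;Y'_{>j}|X'_{<j},G]=\sum_jI[Y'_j;X'_{<j}|Y'_{>j},G].$$
It shows that the same correction appears for both modules:
$$\sum_jH[X'_j|U_j,G]=H[X'^n|G]-\Gamma(G),\qquad\sum_jH[Y'_j|U_j,G]=H[Y'^n|G]-\Gamma(G).$$
So, whoever listens to $V_i$, its contribution to $\sum_j\Psi_j$ is
$$I[V_i;L'_i|V_{<i}]+\Gamma(V_{\le i})-\Gamma(V_{<i}),$$
where $L'_i$ is the listener's whole output block. The pieces $U_j$ contribute $\sum_jH[X'_j]-H[X'^n]+\Gamma(\varnothing)$. The $\Gamma$ terms telescope to $\Gamma(\Pi)$.

Add to $\Gamma(\Pi)$ the contribution of the pieces $X_{<j}$, which is $\sum_jI[X_{<j};Y'_j|\Pi,U_j]$. By the chain rule and a second use of the sum identity, the result is
$$\sum_jI[\bar X_{<j};Y'_j|\Pi,Y'_{>j}]=\sum_jI[\bar X_j;Y'_{>j}|\Pi,\bar X_{<j}].$$
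The piece $Y_{>j}$ contributes at most $I[\bar X_j;Y_{>j}|\Pi,\bar X_{<j},Y'_{>j}]$. The last term of Eq. (A3) contributes $I[\bar X_j;\bar Y_j|\Pi,\bar X_{<j},\bar Y_{>j}]$. Together these three sums give at most
$$\sum_jI[\bar X_j;\bar Y_{\ge j}|\Pi,\bar X_{<j}]\le I[\bar X^n;\bar Y^n|\Pi].$$
This proves Eq. (C3).

Now combine Eqs. (A4) and (C1)–(C3). By continuity of entropy, for some $\eta$ that vanishes with $\epsilon$ uniformly in $n$, the averages over $j$ satisfy
$$\begin{aligned}\langle J_j\rangle-I[X;Y]&\le C/n+\eta,\\ \langle J_j\rangle-I[X';Y']&\le(C+\Sigma)/n+\eta,\\ \langle\Psi_j\rangle-I[X';Y']&\le\Sigma/n+\eta.\end{aligned}\tag{C4}$$
The mutual informations here are those of $p$.

### 3. Removing the error

The designs just constructed perform $p$ only approximately. The next lemma repairs them at a cost that does not depend on their length. Similar completion arguments are used for information complexity [20, 21]. In this subsection, $o(1)$ means a quantity that vanishes with $\epsilon$ and depends otherwise only on $p$ and its alphabets.

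**Lemma.** *Let $q$ have the same input marginal as $p$ and lie within $\epsilon$ of it in total variation. Any design for $q$ yields a design for $p$ whose $J$ and $\Psi$ are larger by at most $o(1)$.*

*Proof.* Let $m$ be the size of the alphabet of $Z$, and let $p_*$ be the least positive value of $p(z)$.

*Appending messages.* Suppose Alice announces one more message $U$, drawn given $(\bar X,\Pi)$. Append it to the unwinding with Alice as speaker. By Eq. (A2), $J$ increases by $I[U;\bar X|\bar Y,\Pi]\le H[U|\bar Y,\Pi]$. By Eq. (A1), $\Psi$ changes by $I[U;Y'|\Pi]-I[U;\bar Y|\Pi]\le0$. The same holds with the modules interchanged.

*Detecting forbidden outcomes.* Define $\theta=o(1)$ by $(\theta p_*)^m=\sqrt\epsilon$. For each record $\pi$, form a bipartite graph that joins $\bar x$ to $\bar y$ when $P(\bar x,\bar y|\pi)\ge\theta$. By Eq. (4), this posterior has the form $p(x,y)\alpha(\bar x)\beta(\bar y)$. On every edge, $\theta\le\alpha\beta\le1/p_*$.

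If a path of $2k+1\le m$ edges joins $\bar x$ to $\bar y$, then $\alpha(\bar x)\beta(\bar y)$ is a product of $k+1$ edge values divided by the other $k$. So every connected pair with $p(x,y)>0$ has posterior probability at least $(\theta p_*)^{k+1}\ge\sqrt\epsilon$.

Call $\pi$ *safe* if the set $\{z:p(z)=0\}$ has posterior probability below $\sqrt\epsilon$. Unsafe records have total probability at most $\sqrt\epsilon$. For a safe record, every connected pair with $p(x,y)>0$ has $p(z)>0$.

Let each module announce the connected component containing its own variable. The announcements differ with probability at most $m\theta$. By Fano's inequality, they increase $J$ by $o(1)$.

*Correcting the distribution.* Alice next announces an independent coin that signals an abort with probability $\epsilon/p_*$. Declare *success* if the record is safe, the components agree, and there is no abort. Let $h(z)=\Pr(Z=z,\text{ success})$. This vanishes where $p(z)=0$. Elsewhere,
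$$h(z)\le(1-\epsilon/p_*)(p(z)+\epsilon)\le p(z).$$
Failure has probability at most $\lambda=\sqrt\epsilon+m\theta+\epsilon/p_*=o(1)$.

On failure, both modules announce their inputs. Alice then announces new outputs, drawn given those inputs with probability proportional to $p(z)-h(z)$. On success, these messages are null. They add at most $\lambda\log m$ to $J$. If the modules adopt the new outputs on failure, $Z$ has exactly the law $p$.

*Changing the outputs.* This last change leaves the extended record $\Pi$ fixed and alters the outputs with probability at most $\lambda$. By Fano's inequality, it changes every entropy of components of $Z$, conditioned on $\Pi$ or not, by $o(1)$. That controls $J$, $H[\Pi|X',Y']$, and every part of $D$ except
$$\sum_iH[V_i|S'_i,V_{<i}]=\min_Q\mathbb E[-\log Q(V|X',Y')].\tag{C5}$$

Take the conversation $Q$ that is optimal before the change. Let each module first replace its symbol, privately and with probability $\lambda$, by a uniformly random one. The resulting conversation satisfies $Q_\lambda\ge(1-\lambda)^2Q$. Also, for fixed $v$, the values $Q_\lambda(v|x',y')$ differ by a factor of at most $m/\lambda^2$. Using $Q_\lambda$ after the change shows that Eq. (C5) increases by at most
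$$-2\log(1-\lambda)+\lambda\log(m/\lambda^2)=o(1).$$
So $D$, and with it $\Psi$, increases by at most $o(1)$. ∎

Apply the lemma to each of the $n$ designs. Combine them by letting Alice first announce a uniform index $j$, which also comes first in the unwinding. Null messages can be inserted to align the speakers. The index is independent of $Z$, so the combined design has the average values of $J$ and $\Psi$. By Eq. (C4), it satisfies Eq. (8) at $(C/n+o(1),\Sigma/n+o(1))$. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

## Appendix D: Time Reversal

By Theorem 2(a) and symmetry, it suffices to turn a design for $p$ with small $D$ into a design for $p^\dagger$ with small $D$ and at most slightly larger $J$. Since relative entropy is asymmetric, we cannot simply interchange $P$ and $Q$.

Suppose $D\le\lambda^4$ with $\lambda\le1/2$, and let $Q$ attain Eq. (9). Pinsker's inequality puts $Q$ within $\lambda^2$ of $P$ in total variation. Thus $Q$ is a conversation that performs $p^\dagger$ to within $\lambda^2$, with the correct input marginal. Equation (A2) is unchanged by time reversal. Conditional entropy is continuous uniformly in the size of the conditioning variable [22]. So $J$ differs between $P$ and $Q$ by $o(1)$ as $\lambda\to0$.

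It remains to unwind $Q$. Identify each record $\pi$ with its sequence $v$, and call it *bad* if $Q(\pi)>2P(\pi)$. Bad records have $Q$-probability at most $2\lambda^2$. The first piece of the unwinding, spoken by Alice, is the whole record if it is bad and a star otherwise. The remaining pieces are the original messages $\Pi_1,\dots,\Pi_r$ with their original speakers, or null if the record is bad.

We bound the new value $D^\dagger$ with a trial law $\tilde P$ in Eq. (9). Start from the mixture $(1-\lambda)p(x,y)+\lambda\cdot\text{uniform}$. Using this in place of the true marginal can only increase the divergence. Then proceed as follows.

- With probability $\lambda$, Alice announces a record drawn from $Q(\cdot|\text{bad})$, and both modules output uniform symbols. This branch is arbitrary if no record is bad.
- Otherwise she announces a star, and the modules run the original conversation. Each independently replaces its input, and later its output, by a uniform symbol with probability $\lambda$.

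Let $m$ again be the alphabet size of $Z$. For records that are not bad, Eq. (4) and $P(\pi)\le m\max\alpha_\pi\max\beta_\pi$ give
$$\tilde P(z,\pi)\ge(1-\lambda)^6P(z,\pi),\qquad\tilde P(z,\pi)\ge(1-\lambda)\lambda^5P(\pi)/m^3.$$
For bad records, $\tilde P(z,\pi)\ge\lambda^2Q(\pi)/m^2$. Hence $Q/\tilde P\le4m^3/\lambda^5$ everywhere.

The event $Q(z,\pi)>(1+\lambda)P(z,\pi)$ has $Q$-probability at most $2\lambda$. Separating out this event and the bad records, we obtain
$$D^\dagger\le D_{\rm KL}(Q\|\tilde P)\le\log\frac{1+\lambda}{(1-\lambda)^6}+4\lambda\log\frac{4m^3}{\lambda^5}=o(1).$$
The lemma of App. C now gives the required exact design for $p^\dagger$. ∎

## Appendix E: Dissipation of a Remote Write

### 1. A correlation inequality

Let $0<\rho\le1/4$ and $t=1/(1+4\rho)$. Draw two strings $e$ and $f$ independently at each position, as follows. With probability $\rho$ the two symbols are equal and uniform, and otherwise they are independent and uniform. Then, for nonnegative functions $u$ and $v$,
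$$\mathbb E_\rho[u(e)v(f)]\ge\|u\|_t\|v\|_t,\tag{E1}$$
where $\|u\|_t=(\mathbb Eu^t)^{1/t}$ under the uniform law. This is a reverse hypercontractive inequality of the kind studied in Ref. [23]. We prove the form that we need.

For a single position, normalize so that $\mathbb Eu=\mathbb Ev=1$. Set $h_u=1-\mathbb E\sqrt u$, define $h_v$ likewise, and let $h=h_u+h_v$. Then
$$1-\mathbb E\sqrt{uv}=\tfrac12\|\sqrt u-\sqrt v\|_2^2\le\|\sqrt u-1\|_2^2+\|\sqrt v-1\|_2^2=2h.$$
So $\mathbb E[uv]\ge2\mathbb E\sqrt{uv}-1\ge1-4h$. The left side of Eq. (E1) is therefore
$$1-\rho+\rho\,\mathbb E[uv]\ge1-\rho\min\{1,4h\}\ge\exp(-8\rho h).$$
Hölder's inequality gives $\|u\|_t\le\|u\|_1^{1-4\rho}\|u\|_{1/2}^{4\rho}\le\exp(-8\rho h_u)$, and similarly for $v$. This proves the single-position case. Applying it to one position at a time proves Eq. (E1).

### 2. Lower bound

The argument is in the spirit of rectangle bounds for set disjointness [24]. We test the retrodictive conversation on memories that agree in many places, where it cannot assign much probability to every candidate address.

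Take a design with $\Lambda\le R$, where $R\ge1$. The inputs are independent, so Eq. (4) makes $\bar X$ and $\bar Y$ independent given $\Pi$. In particular, $\Lambda=I[\Pi;Z]$.

Let $\Omega=(\Pi,A)$. Given $\Omega=\omega$, the memories $E$ and $F'$ are independent and agree at position $A$. Their common word there must therefore be a constant $c_\omega$.

Let $d_\omega$ be the relative entropy, with respect to the uniform law, of the other $2(N-1)$ words given $\omega$. Let $d$ be its average. These words are uniform given $A$ alone, so
$$d=2(N-1)a-H[E,F'|\Omega]\le I[\Pi;Z|A]\le R.$$
The output law is $k(e,f)N^{-2N}$, where $k$ counts the positions at which the memories agree. Since $\mathbb Ek\le2$, we have $H[E,F']\ge2Na-1$. Hence
$$I[\Omega;E,F']\ge d+2a-1.\tag{E2}$$

Take the optimal retrodictive law $Q$, and keep only the address from its guessed inputs. This gives
$$Q(\omega|e,f)=u_\omega(e)v_\omega(f),\qquad\sum_\omega Q(\omega|e,f)\le1\ \text{ for all }e,f,$$
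where the sum runs over the support of $\Omega$. By Eq. (9) and data processing,
$$D\ge I[\Omega;E,F']-\mathbb E_P\log\frac{Q(\Omega|E,F')}{P(\Omega)}.\tag{E3}$$

Now average the normalization of $Q$ over the test law of Eq. (E1). For each $\omega$, keep only the event that both words at its address equal $c_\omega$. This event has probability at least $\rho/N$. Apply Eq. (E1) to the remaining positions. Then bound each norm using
$$\log\|u\|_t\ge\mathbb E_\mu\log u-t^{-1}D_{\rm KL}(\mu\|\text{uniform}),$$
which follows from Jensen's inequality. For $\mu$, take the law of the corresponding memory's remaining words given $\omega$. The two divergences add to $d_\omega$, so
$$1\ge\frac\rho N\sum_\omega P(\omega)\,2^{\,\mathbb E_P[\log (Q(\omega|E,F')/P(\omega))\,|\,\omega]-(1+4\rho)d_\omega}.$$
A second use of Jensen's inequality gives
$$\mathbb E_P\log\frac{Q(\Omega|E,F')}{P(\Omega)}\le a-\log\rho+(1+4\rho)d.$$
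With Eqs. (E2) and (E3), this yields $D\ge a+\log\rho-1-4\rho R$. Choosing $\rho=1/(4R)$ gives $D\ge\log(N/R)-4$. The bound is continuous in $R$, so Theorem 1 implies Eq. (10), and hence $R_{\rm rev}\ge N/16$. ∎

### 3. Upper bound

Divide the addresses into groups of size $b$, where $b\le N$ is a power of two. Alice announces $A$ and $E_A$. For each address in the group containing $A$, the modules then announce successive bits of their output words, stopping at the first disagreement. Unused messages are null.

At an address other than $A$, this reveals at most four bits on average. At $A$, it reveals nothing new. So $\Lambda\le H[\Pi]\le2a+4b$.

Take the unwinding to be the group number, spoken by Alice, then the comparison bits with their original speakers, and finally $A$, spoken by Alice. These pieces determine $\Pi$, because the comparison at $A$ reveals $E_A$. They contribute to Eq. (7) as follows.

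- The group number contributes at most $\log(N/b)$.
- Each comparison bit contributes zero, since it is a function of its speaker's output and earlier pieces.
- The address contributes zero. Given both outputs and the group, it is uniform over the group's agreeing positions, and the comparisons have already identified these.

The last two terms of Eq. (7) vanish by conditional independence. Thus $D\le\log(N/b)$. Also $\Phi\le\Lambda$, because $\Delta\le0$. Theorem 1 gives
$$\sigma(2a+4b)\le\log(N/b).$$
Taking $b=N$ gives the upper bound on $R_{\rm rev}$. For $4a\le R\le N$, take the largest power of two $b\le R/8$. Then $2a+4b\le R$ and $b>R/16$, which proves Eq. (11). ∎
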